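\documentclass[11pt,reqno]{amsart}
\usepackage{amsmath,amssymb,amsthm}

\newcommand{\R}{\mathbb{R}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\Zp}{\mathcal{Z}_+}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\Shor}{\textsf{Shor}}
\newcommand{\Persp}{\textsf{OptPersp}}
\newcommand{\Pairs}{\textsf{OptPairs}}
\newcommand{\Rank}{\textsf{OptRankOne}}
\newcommand{\Decomp}{\textsf{Decomp}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\cl}{cl}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}{Proposition}
\newtheorem{lemma}{Lemma}
\theoremstyle{remark}
\newtheorem{remark}{Remark}

\title[Short proofs for quadratic optimization with indicators]{Short proofs for convexifications of quadratic optimization with indicator variables}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
Han, G\'omez and Atamt\"urk used semidefinite duality to prove that Shor's SDP and the optimal perspective formulation are equivalent for quadratic optimization with indicator variables. We give a proof of a few lines. Once the continuous variables and their second moments are fixed, the perspective constraints confine the indicators to a box. Each vertex of the box lifts to Shor's SDP by orthogonal projection, and convexity does the rest. We also give short proofs of the same authors' bivariate convex hull description and of the dominance of their pairwise SDP relaxation.
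\end{abstract}

\maketitle

\section{Introduction}

Given $a,b\in\R^n$ and a positive semidefinite (PSD) matrix $Q$, the problem studied in this note is
\[
\text{(QI)}\qquad \min\{a'x+b'y+y'Qy:(x,y)\in\I_n\},
\]
where
\[
\I_n=\{(x,y)\in\{0,1\}^n\times\R^n_+ : y_i(1-x_i)=0,\ i\in[n]\}.
\]

Two semidefinite relaxations of (QI) are standard. Shor's construction \cite{shor} lifts all products of the $2n$ variables. The optimal perspective formulation of Dong et al.\ \cite{dcl} lifts only the products $y_iy_j$ and adds the perspective inequalities \cite{fg,gl}. The first is at least as strong as the second \cite{dl}. Han et al.\ \cite[Theorem 1]{hga} prove the converse; see also \cite{hga-orl}. Their argument in \cite{hga} poses the lifting as an auxiliary SDP, invokes strong duality, eliminates a dual matrix by a Schur complement, and estimates the remaining terms one at a time.

Related reductions have appeared since. Hou et al.\ \cite[Theorem 2]{hntw} prove equality of the optimal values of the full and reduced SDP--RLT relaxations of cardinality-constrained problems. Cory-Wright and Pauphilet \cite[Theorem 1]{cp} treat low-rank optimization. They use the nonnegative cost of their relaxed projection matrix to move it to its least feasible value, and lift that point by a congruence. The equivalence can also be deduced from the PSD completion theorem for chordal graphs \cite{gjsw}, at the price of invoking that theorem.

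For two variables, Atamt\"urk et al.\ \cite{agh} convexify the epigraph of a convex quadratic with a negative cross term, and Han et al.\ \cite{hga} settle the case of a positive one. De Rosa and Khajavirad \cite{dk} describe the closed convex hull of the points $(x,y,yy')$ with $(x,y)\in\I_2$.

\subsection*{Contributions}
The main results reproved here are due to Han et al.\ \cite{hga}. Our contribution is the arguments, which use no result of that paper. The first item is the main one, and its proof does not depend on the other two.

\subsubsection*{1. The equivalence theorem follows from projection and convexity}
We prove that the two relaxations have the same feasible points in their common variables. The proof needs no duality, completion theorem or estimate, and singular matrices need no separate treatment.

The closest earlier idea we know is the lifting of the least feasible point in \cite{cp}, whose scalar analogue is the lowest vertex of our box. The corresponding scaling by $y_i/Y_{ii}$ already occurs in the connection with Max-Cut drawn in \cite{dcl}. We add the observation that \emph{every} vertex is given by orthogonal projections. This covers all feasible points and all objectives, with no sign condition on $a$. Our comparison of methods is with \cite{hga} and \cite{cp}; we have not examined the full proofs in \cite{hga-orl,hntw}.

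\subsubsection*{2. The bivariate hull follows from one linear inequality}
The derivation in \cite{hga} passes through an extended formulation, a monotonicity lemma and a parametric KKT system. We exhibit a valid inequality together with a convex combination at which it is tight. The inequality is in the spirit of the lifted supermodular inequalities of \cite{ag-super}.

\subsubsection*{3. The dominance results follow from one convex combination}
We read the pairwise constraints of \cite{hga} as a disjunctive formulation, in the standard manner also used in \cite{dk}. This replaces two dualizations and the separate comparisons with other relaxations.

\subsection*{Outline}
The equivalence theorem is proved in \S\ref{sec:equiv}. The bivariate hull is derived in \S\ref{sec:hull}, and the relaxations are compared in \S\ref{sec:compare}. We close in \S\ref{sec:concl}.

\subsection*{Notation}
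We write $[n]=\{1,\dots,n\}$, $e_i$ for a unit coordinate vector, and $\mathbf 1$ for the vector of ones. We set $0/0=0$ and $c/0=\infty$ for $c>0$. Square matrix variables are symmetric. The Gram matrix of vectors $v_j$ has entries $\ip{v_j}{v_k}$, and a matrix is PSD exactly when it is a Gram matrix.

\section{Equivalence of the optimal perspective formulation and Shor's SDP}\label{sec:equiv}

The optimal perspective formulation of (QI) is
\begin{subequations}
\begin{align}
\min\ & a'x+b'y+\ip{Q}{Y}\notag\\
(\Persp)\qquad\text{s.t. }& Y-yy'\succeq0\label{p:psd}\\
& y_i^2\le Y_{ii}x_i,\qquad i\in[n]\label{p:persp}\\
& 0\le x\le \mathbf 1,\ y\ge0.\notag
\end{align}
\end{subequations}
Shor's SDP has a $2n\times2n$ matrix variable $Z$. With its constraint $Z\succeq\binom{y}{x}\binom{y}{x}'$ written in bordered form, it reads
\begin{subequations}\label{s}
\begin{align}
\min\ & a'x+b'y+\textstyle\sum_{i,j=1}^nQ_{ij}Z_{ij}\notag\\
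(\Shor)\qquad\text{s.t. }& Z_{i,i+n}=y_i,\quad Z_{i+n,i+n}=x_i,\qquad i\in[n]\label{s:lin}\\
&\begin{pmatrix}1&\begin{matrix}y'&x'\end{matrix}\\ \begin{matrix}y\\x\end{matrix}&Z\end{pmatrix}\succeq0\label{s:psd}\\
& 0\le x\le \mathbf 1,\ y\ge0.\notag
\end{align}
\end{subequations}

\begin{theorem}[{\cite[Theorem 1]{hga}}]\label{thm:main}
A point $(x,y,Y)$ is feasible for \Persp\ if and only if $Y$ is the leading $n\times n$ block of some $Z$ with $(x,y,Z)$ feasible for \Shor. Hence the two formulations are equivalent for all $a$, $b$ and $Q$.
\end{theorem}

\begin{proof}
If $(x,y,Z)$ is feasible for \Shor, then $\left(\begin{smallmatrix}1&y'\\y&Y\end{smallmatrix}\right)$ and $\left(\begin{smallmatrix}Y_{ii}&y_i\\y_i&x_i\end{smallmatrix}\right)$ are principal submatrices of \eqref{s:psd}. This gives \eqref{p:psd} and \eqref{p:persp}.

Conversely, fix $y$ and $Y\succeq yy'$, and write $\left(\begin{smallmatrix}1&y'\\y&Y\end{smallmatrix}\right)$ as the Gram matrix of vectors $v_0,v_1,\dots,v_n$. Every $x$ feasible for \Persp\ with this $(y,Y)$ lies in the box $B=\prod_i[y_i^2/Y_{ii},1]$. The set of $x$ for which some $Z$ with leading block $Y$ satisfies \eqref{s:lin}--\eqref{s:psd} is convex. So it suffices to find such a $Z$ when $x$ is a vertex of $B$.

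For each $i$, let $v_{i+n}$ be the orthogonal projection of $v_0$ onto the span of $v_i$ if $x_i=y_i^2/Y_{ii}$, and let $v_{i+n}=v_0$ otherwise, when $x_i=1$. In both cases $\|v_{i+n}\|^2=x_i$, and $v_0-v_{i+n}$ is orthogonal to $v_i$ and to $v_{i+n}$. Thus
\[
\ip{v_i}{v_{i+n}}=\ip{v_i}{v_0}=y_i,\qquad \ip{v_0}{v_{i+n}}=\ip{v_{i+n}}{v_{i+n}}=x_i .
\]
The Gram matrix of $v_0,v_1,\dots,v_{2n}$ is therefore a matrix \eqref{s:psd} that satisfies \eqref{s:lin} and whose block $Z$ extends $Y$.
\end{proof}

\begin{remark}
The equivalence survives any side constraints on $(x,y,Y)$, since these variables are left unchanged. Moreover, each $v_{i+n}$ equals $v_0$ or $(y_i/Y_{ii})v_i$, so the lift is entrywise nonnegative whenever $y$ and $Y$ are. Hence adding the entrywise constraint $Z\ge0$ to \Shor\ amounts to adding $Y\ge0$ to \Persp.
\end{remark}

\section{The convex hull of $\Zp$}\label{sec:hull}

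Fix $d_1,d_2>0$ with $d_1d_2\ge1$. Put $A=\left(\begin{smallmatrix}d_1&1\\1&d_2\end{smallmatrix}\right)\succeq0$, $q(y)=y'Ay$, and
\[
\Zp=\{(x,y,t)\in\I_2\times\R_+: t\ge q(y)\}.
\]
In this section $\lambda$ stands for $x_1+x_2-1$. For $u,w\in\R^2_+$, the set $\Zp$ contains the points
\[
p_1=(e_1,u_1e_1,d_1u_1^2),\qquad p_2=(e_2,u_2e_2,d_2u_2^2),\qquad p_3=(\mathbf 1,w,q(w)).
\]
We first give a condition under which all three lie on one supporting hyperplane.

\begin{lemma}\label{lem:cut}
Let $u,w\in\R^2_+$ and $s=(d_1u_1,d_2u_2)$ satisfy
\begin{equation}\label{eq:comp}
Aw\ge s,\qquad w'(Aw-s)=0.
\end{equation}
Then the inequality
\[
t\ge\ell(x,y):=2s'y-(1-x_2)d_1u_1^2-(1-x_1)d_2u_2^2-(x_1+x_2-1)q(w)
\]
is valid for $\Zp$ and is tight at $p_1,p_2,p_3$.
\end{lemma}

\begin{proof}
For $(x,y)\in\I_2$, expanding and using $q(w)=s'w$ gives
\[
q(y)-\ell(x,y)=\begin{cases}
d_i(y_i-u_i)^2&\text{if }x=e_i,\\
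q(y-w)+2y'(Aw-s)&\text{if }x=\mathbf 1,\\
d_1(u_1-w_1)^2+d_2(u_2-w_2)^2+2w_1w_2&\text{if }x=0.
\end{cases}
\]
Each expression is nonnegative. The first vanishes at $p_i$ and the second at $p_3$.
\end{proof}

The next statement is \cite[Proposition 2]{hga}, with denominators cleared in the conditions that define the pieces.

\begin{proposition}\label{prop:hull}
Let $\Delta=(d_1d_2-1)x_1x_2+\lambda$ and
\[
N=(d_1d_2-1)(d_1x_2y_1^2+d_2x_1y_2^2)+\lambda(d_1y_1^2+2d_1d_2y_1y_2+d_2y_2^2),
\]
and define
\[
f_+^*(x,y)=\begin{cases}
\dfrac{d_1y_1^2}{x_1}+\dfrac{d_2y_2^2}{x_2}&\text{if }\lambda\le0,\\[2ex]
\dfrac{d_1y_1^2}{1-x_2}+\dfrac{d_2y_2^2}{x_2}&\text{if }\lambda>0,\ d_1x_2y_1\le(1-x_2)y_2,\\[2ex]
\dfrac{d_1y_1^2}{x_1}+\dfrac{d_2y_2^2}{1-x_1}&\text{if }\lambda>0,\ d_2x_1y_2\le(1-x_1)y_1,\\[2ex]
N/\Delta&\text{otherwise.}
\end{cases}
\]
Then
\[
\conv(\Zp)=\cl\conv(\Zp)=\{(x,y,t)\in[0,1]^2\times\R^3_+:t\ge f_+^*(x,y)\}.
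\]
\end{proposition}

\begin{proof}
Fix $(x,y)\in[0,1]^2\times\R^2_+$. Increasing $t$ preserves membership in $\conv(\Zp)$. So it suffices to show that $t\ge f_+^*(x,y)$ for every $(x,y,t)\in\cl\conv(\Zp)$, and that this bound, when finite, is attained in $\conv(\Zp)$.

Suppose $\lambda\le0$. Since the cross term of $q$ is nonnegative on $\I_2$, the inequality $t\ge\sum_id_i(2u_iy_i-u_i^2x_i)$ is valid for $\Zp$ for every $u\ge0$. The supremum over $u$ gives $t\ge f_+^*(x,y)$. If this is finite, it is attained by $x_1p_1+x_2p_2+(1-x_1-x_2)0$ with $u_i=y_i/x_i$.

Now suppose $\lambda>0$, so that $x_1,x_2>0$. We look for $u,w\ge0$ satisfying \eqref{eq:comp} and
\begin{equation}\label{eq:mean}
y_1=(1-x_2)u_1+\lambda w_1,\qquad y_2=(1-x_1)u_2+\lambda w_2 .
\end{equation}
For such $u,w$, the convex combination $(1-x_2)p_1+(1-x_1)p_2+\lambda p_3$ equals $(x,y,s'y)$, because $q(w)=s'w$. By Lemma~\ref{lem:cut} it lies on a supporting hyperplane $t=\ell(x,y)$. Hence $s'y$ is the least value of $t$ over $(x,y)$, both in $\conv(\Zp)$ and in its closure. It remains to choose $u,w$ and check that $s'y=f_+^*(x,y)$.

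\begin{itemize}
\item \emph{Second piece.} Take $u=(y_1/(1-x_2),\,y_2/x_2)$ and $w=(0,u_2)$. If $x_2=1$, the condition of this piece forces $y_1=0$, so $u_1=0$. Then \eqref{eq:mean} holds, and $Aw-s=(u_2-d_1u_1,0)\ge0$ gives \eqref{eq:comp}. The value $s'y$ is as stated.

\item \emph{Third piece.} Exchange the two indices.

\item \emph{Fourth piece.} Take $s=Aw$, that is, $u_1=w_1+w_2/d_1$ and $u_2=w_2+w_1/d_2$. Then \eqref{eq:comp} holds, and \eqref{eq:mean} becomes
\[
\begin{pmatrix}d_1x_1&1-x_2\\1-x_1&d_2x_2\end{pmatrix}w=\begin{pmatrix}d_1y_1\\d_2y_2\end{pmatrix}.
\]
The determinant is $\Delta>0$, so
\begin{align*}
w_1&=d_2\big(d_1x_2y_1-(1-x_2)y_2\big)/\Delta,\\
w_2&=d_1\big(d_2x_1y_2-(1-x_1)y_1\big)/\Delta.
\end{align*}
Both are positive because the conditions of the second and third pieces fail, and so $u\ge0$ too. Finally,
\[
s'y=(d_1y_1+y_2)w_1+(y_1+d_2y_2)w_2=N/\Delta.\qedhere
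\]
\end{itemize}
\end{proof}

\section{Comparing the relaxations}\label{sec:compare}

Let $\mathcal W$ be the set of $(x,y,Y)$, with $x,y\in\R^2$ and $Y$ of order two, for which some $3\times3$ matrix $W\succeq0$ satisfies
\begin{gather*}
W_{12}=Y_{12},\qquad W_{33}\ge x_1+x_2-1,\\
0\le W_{3i}\le y_i,\qquad
\begin{pmatrix}Y_{ii}-W_{ii}&y_i-W_{3i}\\y_i-W_{3i}&x_i-W_{33}\end{pmatrix}\succeq0,\qquad i=1,2.
\end{gather*}
For $n\ge2$, the relaxation \Pairs\ of \cite{hga} minimizes $a'x+b'y+\ip{Q}{Y}$ subject to $Y\succeq yy'$, $0\le x\le\mathbf 1$, $y\ge0$, and the condition that the restriction of $(x,y,Y)$ to each pair $i<j$ belongs to $\mathcal W$.

\begin{lemma}\label{lem:W}
$\mathcal W=\conv(\mathcal H)$, where $\mathcal H=\{(x,y,Y):(x,y)\in\I_2,\ Y\succeq yy'\}$.
\end{lemma}

\begin{proof}
The set $\mathcal W$ is convex. It contains $\mathcal H$: take $W=\left(\begin{smallmatrix}Y&y\\y'&1\end{smallmatrix}\right)$ if $x=\mathbf 1$, and $W=\left(\begin{smallmatrix}Y-yy'&0\\0&0\end{smallmatrix}\right)$ otherwise, when $y_1y_2=0$.

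Conversely, given a point of $\mathcal W$ and its matrix $W$, define the weights
\[
\mu_0=1-x_1-x_2+W_{33},\qquad \mu_i=x_i-W_{33}\ \ (i=1,2),\qquad \mu_3=W_{33}.
\]
They are nonnegative and sum to one. Put $w_i=W_{3i}/\mu_3\ge0$ and $u_i=(y_i-W_{3i})/\mu_i\ge0$; by semidefiniteness, each numerator vanishes if its denominator does. The leading $2\times2$ block $\bar W$ of $W$ satisfies $\bar W\succeq\mu_3ww'$, and $Y-\bar W$ is diagonal with $i$th entry at least $\mu_iu_i^2$. Hence
\[
S:=Y-\mu_3ww'-\mu_1u_1^2e_1e_1'-\mu_2u_2^2e_2e_2'\succeq0 .
\]
The given point is then the following convex combination of points of $\mathcal H$:
\[
\mu_0(0,0,S)+\sum_{i=1}^2\mu_i(e_i,u_ie_i,u_i^2e_ie_i'+S)+\mu_3(\mathbf 1,w,ww'+S).\qedhere
\]
\end{proof}

Two further relaxations are considered in \cite{hga}. The first, \Rank\ \cite{ag-rank}, adds to \Persp\ the constraints
\begin{equation}\label{eq:rank}
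\begin{pmatrix}x_i+x_j&y_i&y_j\\y_i&Y_{ii}&Y_{ij}\\y_j&Y_{ij}&Y_{jj}\end{pmatrix}\succeq0,\qquad i<j.
\end{equation}
The second, \Decomp, starts from a splitting $Q=D+\sum_kP^k+R$ into PSD matrices, with $D$ diagonal and each $P^k$ supported on one pair of indices. It minimizes
\[
a'x+b'y+\sum_iD_{ii}y_i^2/x_i+\sum_kf_k(x,y)+y'Ry
\]
over $0\le x\le\mathbf 1$, $y\ge0$. Here $f_k$ depends only on the variables of its pair, and its epigraph is the closed convex hull of the epigraph of $y'P^ky$ over $\I_2$.

\begin{proposition}[{\cite[\S\S4--5]{hga}}]
\Pairs\ is a relaxation of \textup{(QI)} that is at least as strong as \Persp, \Shor, \Rank\ and every instance of \Decomp.
\end{proposition}

\begin{proof}
If $(x,y)\in\I_n$, each restriction of $(x,y,yy')$ to a pair lies in $\mathcal H\subseteq\mathcal W$. So \Pairs\ is a relaxation.

By Lemma~\ref{lem:W}, \Pairs\ implies every convex constraint on a pair that holds on $\mathcal H$. This applies to $\left(\begin{smallmatrix}Y_{ii}&y_i\\y_i&x_i\end{smallmatrix}\right)\succeq0$ and to \eqref{eq:rank}: on $\mathcal H$, the entry $x_i$, respectively $x_i+x_j$, is either at least one, or is zero together with the rest of its row. This settles \Persp\ and \Rank, and Theorem~\ref{thm:main} settles \Shor.

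It also applies to $f_k(x,y)\le\ip{P^k}{Y}$, since $f_k(x,y)\le y'P^ky\le\ip{P^k}{Y}$ on $\mathcal H$. Add these inequalities to $\sum_iD_{ii}y_i^2/x_i\le\ip{D}{Y}$ and $y'Ry\le\ip{R}{Y}$. The sum shows that, at any feasible point of \Pairs, the objective of \Decomp\ is at most that of \Pairs.
\end{proof}

\section{Conclusions}\label{sec:concl}

Shor's SDP gains nothing over the optimal perspective formulation because both ends of the perspective interval $[y_i^2/Y_{ii},1]$ are realized by orthogonal projections, and the choice of end can be made independently for each index. The bivariate hull and the strength of the pairwise relaxation likewise follow by writing down the relevant convex combinations.

\end{document}
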